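# Model Reduction For Planar Darcy Flow: The Critical Contrast Is Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error bound of Bhattacharya, Hosseini, Kovachki and Stuart for PCA-Net assumes a Lipschitz map, and is linear in the PCA projection error of the inputs. We determine how far this bound extends for Darcy flow on the unit square, with scalar coefficients between $\alpha$ and $\beta$ and a fixed nonzero source. With errors measured in $L^2$, it holds for every distribution of $\{\alpha,\beta\}$-valued coefficients if and only if $\beta\le4\alpha$. It holds for every distribution of $[\alpha,\beta]$-valued coefficients if and only if $\beta<4\alpha$. The standard benchmark, with phases $3$ and $12$, lies exactly on the threshold. With errors in $H^1_0$, the bound fails for some two-phase distribution at every contrast. Where it fails for two-phase media, the projection error must be raised to the power $2\sqrt{\alpha/\beta}$ in $L^2$, or $\sqrt{\alpha/\beta}$ in $H^1_0$, and these powers are sharp in the worst case over distributions. The lower bounds apply to empirical PCA in the large-data limit, followed by an arbitrary measurable decoder.

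## 1. Introduction

A surrogate for a parametric PDE usually begins by compressing its input, and what is lost in that step limits every later one. In the method of Bhattacharya, Hosseini, Kovachki and Stuart [6], now called PCA-Net, the compression is principal component analysis (PCA). For Lipschitz maps, [6] bounds the resulting mean squared error by a multiple of the PCA projection error. The principal nonlinear example of that paper is not covered by this theorem, although the method performs well on it. We ask whether the conclusion of the theorem nevertheless holds there.

The example is Darcy flow on $D=(0,1)^2$:

$$-\nabla\cdot(a\nabla u)=f\ \text{ in }D,\qquad u=0\ \text{ on }\partial D. \tag{1.1}$$

We fix $f\in L^2(D)\setminus\{0\}$ and $0<\alpha<\beta$. We study $\Psi:a\mapsto u$ on the classes

$$\mathcal A=\{a\in L^2(D):\alpha\le a\le\beta\text{ a.e.}\},\qquad \mathcal A_2=\{a\in\mathcal A:a\in\{\alpha,\beta\}\text{ a.e.}\}.$$

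**Example 1.1.** In [6, Sec. 4], $f=1$, and the measure $\mu_{\rm P}$ is obtained by thresholding a Gaussian field to the values $\alpha=3$ and $\beta=12$. This has become a standard benchmark for operator learning, with errors usually reported in $L^2$ [12].

### 1.1. Literature Review

Lanthaler [10] removed the Lipschitz hypothesis from the qualitative convergence theorem of [6]. That paper also proves lower bounds in terms of the output spectrum and of network size, and algebraic rates for Darcy flow with parametric coefficients. Refined estimates for empirical PCA are given in [16], and PCA-based learning of Gaussian Sobolev operators is analyzed in [1]. Lower bounds on encoding errors over classes of operators appear in [17]. Here the operator is fixed and the input measure varies.

Bonito, DeVore and Nochetto [8] used the gradient integrability of Meyers [13] to show that solutions depend on the coefficient in a Lipschitz way from $L^q$ to $H^1_0$, for large $q$. A related estimate is combined with an extension of the solution map for operator learning in [7].

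In the plane, the optimal integrability exponent follows from Astala's area distortion theorem [3], as shown by Leonetti and Nesi [11]. Its sharpness for scalar coefficients was conjectured by Milton and proved by Faraco [9] using staircase laminates; see also [4, 15]. Our stability estimate combines [3, 8, 11] with duality, and our extremal coefficient is a version of Faraco's staircase.

To our knowledge, the threshold, the behavior at the critical contrast and the lower bounds for PCA are new. The last of these do not follow from instability of $\Psi$ alone, because a discontinuous decoder can exploit arbitrarily small differences between two codes.

### 1.2. Our Contribution

1. We find exactly the contrasts for which the bound of [6] holds for all measures on $\mathcal A_2$, and for all measures on $\mathcal A$.
2. We find the order of the modulus of continuity of $\Psi$ on both classes, into $L^2$ and into $H^1_0$. In particular, the theory of [6] covers Example 1.1 when the output space is $L^2$.
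3. For two-phase media, we prove matching worst-case upper and lower bounds on the error caused by the PCA encoder.

Section 2 fixes notation, Section 3 states and proves the results, and Section 4 lists what remains open. Appendix A contains four supporting lemmas.

## 2. Setting

### 2.1. The Solution Map

Write $\|\cdot\|$ for the norm of $\mathcal X=L^2(D)$. The output space $\mathcal Y$ is either $L^2(D)$, or $H^1_0(D)$ with norm $\|\nabla\cdot\|$. Put

$$K=\sqrt{\beta/\alpha},\qquad \eta=\begin{cases}2/K,&\mathcal Y=L^2,\\ 1/K,&\mathcal Y=H^1_0,\end{cases}\qquad \theta=\min\{1,\eta\}.$$

Thus $\eta=1$ exactly when $\mathcal Y=L^2$ and $\beta=4\alpha$. Constants in $\lesssim$ and $\asymp$ depend only on $\alpha,\beta,f$, and on the parameter $\gamma$ where it appears. Since $\Psi(ca)=\Psi(a)/c$, all proofs assume $\alpha=1/K$ and $\beta=K$. We set $\beta_0=(\beta-\alpha)/2$.

Let $P$ be the orthogonal projection of $L^2(D;\mathbb R^2)$ onto $\nabla H^1_0(D)$. Take $a,b\in\mathcal A$, and put $X=\nabla\Psi(a)$ and $w=\Psi(b)-\Psi(a)$. Subtracting the weak formulations gives $P(b\nabla w)=P((a-b)X)$. Consequently

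$$\alpha\|\nabla w\|\le\|P((a-b)X)\|\le\beta\|\nabla w\|, \tag{2.1}$$

$$\int_D fw=\int_D(a-b)|X|^2+\int_D b|\nabla w|^2. \tag{2.2}$$

For (2.2), write $\int fw=\int bX\cdot\nabla w+\int(a-b)X\cdot\nabla w$, and test the identity against $X$ and $\nabla w$.

### 2.2. PCA On Function Space

Let $\mu$ be a probability measure on $\mathcal A$. Its non-centered covariance $C_\mu=\mathbb E_{a\sim\mu}[a\otimes a]$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Let $V_d$ be a span of $d$ leading eigenvectors. Let $V_{d,N}$ be the corresponding space for the empirical covariance $C_N$ of the first $N$ terms of an i.i.d. sequence drawn from $\mu$. Ties may be broken arbitrarily. The projection error of a subspace $V$ is $R^\mu(V)=\mathbb E\|a-\Pi_Va\|^2$, and $V_d$ minimizes it in dimension $d$.

PCA-Net is the map $\Psi_{NN}=G_{\mathcal Y}\circ\chi\circ F_{\mathcal X}$. Here $\chi$ is a ReLU network, which may depend measurably on the data. The encoders $F$ take coordinates in the empirical PCA bases of dimensions $d_{\mathcal X},d_{\mathcal Y}$, and the decoders $G$ are their adjoints. Define

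$$\mathsf E_{\mathcal X}=\sqrt{d_{\mathcal X}/N}+R^\mu(V_{d_{\mathcal X}}),\qquad \mathsf E_{\mathcal Y}=\sqrt{d_{\mathcal Y}/N}+R^{\Psi_\sharp\mu}(V^{\mathcal Y}_{d_{\mathcal Y}}).$$

We say that *the linear bound holds for $\mu$* if there is a constant $c_\mu$ such that, for all $d_{\mathcal X},d_{\mathcal Y}\le N$ and $\tau>0$, some network satisfies

$$\mathbb E_{\rm data}\,\mathbb E_{a\sim\mu}\|\Psi_{NN}(a)-\Psi(a)\|_{\mathcal Y}^2\le c_\mu\,(\tau^2+\mathsf E_{\mathcal X}+\mathsf E_{\mathcal Y}). \tag{2.3}$$

This is the error estimate of [6, Thm. 3.5], without its arbitrarily small term for unbounded latent codes.

For lower bounds we allow every decoder. Define

$$\mathcal E^\mu(V)=\inf_{G:V\to\mathcal Y\ \rm Borel}\mathbb E_{a\sim\mu}\|G(\Pi_Va)-\Psi(a)\|^2_{\mathcal Y},\qquad \mathcal E^\mu_d=\liminf_{N\to\infty}\mathcal E^\mu(V_{d,N}).$$

All lower bounds on $\mathcal E^\mu_d$ hold almost surely with respect to the data.

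## 3. Approximation Theory

Our main result is the following.

**Theorem 3.1.** *Let $\mathcal Y=L^2(D)$. The linear bound holds for every $\mu$ on $\mathcal A_2$ if and only if $\beta\le4\alpha$. It holds for every $\mu$ on $\mathcal A$ if and only if $\beta<4\alpha$. If $\mathcal Y=H^1_0(D)$, then for every $\beta>\alpha$ it fails for some $\mu$ on $\mathcal A_2$.*

This follows from the quantitative Theorems 3.5 and 3.9. The threshold has a simple origin. A set $E$ can carry energy of order $|E|^{1/K}$ and no more, while exchanging the phases on $E$ moves the coefficient by a multiple of $|E|^{1/2}$. The two powers agree when $K=2$.

Subsection 3.1 proves the upper bounds. Subsection 3.2 constructs nearby coefficients with distant solutions. Subsection 3.3 builds measures whose PCA codes cannot distinguish those coefficients.

### 3.1. Stability And Approximation

For $\mathcal S\subset\mathcal A$, let

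$$\omega(\mathcal S;\delta)=\sup\{\|\Psi(a)-\Psi(b)\|_{\mathcal Y}:a,b\in\mathcal S,\ \|a-b\|\le\delta\}.$$

**Theorem 3.2.** *For $0<\delta\le1/2$,*

$$\omega(\mathcal A_2;\delta)\asymp\delta^\eta,\qquad \omega(\mathcal A;\delta)\asymp\begin{cases}\delta^\theta,&\eta\ne1,\\ \delta\sqrt{\log(1/\delta)},&\eta=1.\end{cases}$$

**Remark 3.3.** In Example 1.1, $\Psi:\mathcal A_2\to L^2$ is therefore Lipschitz. By Kirszbraun's theorem, it agrees $\mu_{\rm P}$-almost surely with a globally Lipschitz map $L^2\to L^2$, to which [6, Thm. 3.5] applies as stated. The Lipschitz property is lost if $12$ is replaced by any larger number, or if all intermediate values are allowed. The non-Lipschitz behavior noted in [6] concerns the output space $H^1_0$.

The upper bounds rest on an estimate that holds up to the boundary and allows a source term.

**Lemma 3.4.** *Let $a\in\mathcal A$ and $g\in L^2(D)$, and let $v\in H^1_0(D)$ solve $-\nabla\cdot(a\nabla v)=g$. For measurable $E\subset D$,*

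$$\int_E|\nabla v|^2\lesssim|E|^{1/K}\|g\|^2.$$

*Proof.* For a square $Q$, let $Q^*$ be the concentric square of three times the side. Reflect $a$ evenly, and $v,g$ oddly, across the lines containing the sides of $D$. Then $v\in H^1_0(D^*)$ solves the same equation in $D^*$.

For a dyadic square $Q\subset D$ of side $2^{-k}$, let $v_Q\in H^1_0(Q^*)$ solve this equation in $Q^*$. Poincaré's inequality gives

$$\|\nabla v_Q\|_{L^2(Q^*)}\lesssim2^{-k}\|g\|_{L^2(Q^*)}.$$

Put $X_k=\sum_Q\mathbf 1_Q\nabla v_Q$, summing over squares of side $2^{-k}$. Then $X_0=\nabla v$. The squares $Q^*$ have bounded overlap, so $\|X_k\|\to0$.

If $Q'$ is a child of $Q$, then $v_Q-v_{Q'}$ solves the homogeneous equation in $(Q')^*\subset Q^*$. Apply Lemma A.1 on each $Q'$ and sum:

$$\|X_k-X_{k+1}\|^2_{L^2(E)}\lesssim(4^k|E|)^{1/K}4^{-k}\|g\|^2.$$

Since $K>1$, the square roots are summable in $k$. ∎

*Proof of the upper bounds in Theorem 3.2.* Let $\|a-b\|\le\delta$. Put $w=\Psi(b)-\Psi(a)$ and $m(t)=|\{|a-b|>t\}|$, so that $\int_0^\beta2t\,m(t)\,dt\le\delta^2$. By (2.1), Lemma 3.4 and Jensen's inequality,

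$$\|\nabla w\|^2\lesssim\int_0^\beta 2t\,m(t)^{1/K}dt\lesssim\delta^{2/K}.$$

For the $L^2$ estimate, let $v\in H^1_0$ solve $-\nabla\cdot(b\nabla v)=w$. Then $\|w\|^2=\int(a-b)\nabla\Psi(a)\cdot\nabla v$. Applying Cauchy–Schwarz and Lemma 3.4 on each set $\{|a-b|>t\}$ gives

$$\|w\|\lesssim\int_0^\beta m(t)^{1/K}dt.$$

For $a,b\in\mathcal A_2$ we have $m(t)\lesssim\delta^2$, so $\|w\|\lesssim\delta^{2/K}$. In general, $m\le1$ and Hölder's inequality give

$$\|w\|\lesssim\delta+\delta^{2/K}\Big(\int_\delta^\beta t^{-1/(K-1)}dt\Big)^{1-1/K}.$$

This is of order $\delta$ for $K<2$, of order $\delta\sqrt{\log(1/\delta)}$ for $K=2$, and of order $\delta^{2/K}$ for $K>2$. ∎

**Theorem 3.5.** *Let $\mu$ be a probability measure on $\mathcal A_2$, or on $\mathcal A$ if $\eta\neq1$. For all $d_{\mathcal X},d_{\mathcal Y}\le N$ and $\tau>0$, some network satisfies*

$$\mathbb E_{\rm data}\,\mathbb E_{a\sim\mu}\|\Psi_{NN}(a)-\Psi(a)\|^2_{\mathcal Y}\lesssim\tau^2+\mathsf E_{\mathcal X}^{\,\theta}+\mathsf E_{\mathcal Y}.$$

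*Proof.* On the class in question, $\Psi$ is bounded and $\theta$-Hölder. A Hölder map of exponent at most one, from a subset of a Hilbert space into a Hilbert space, extends to the whole space with the same constant [14]. Let $\widetilde\Psi$ be such an extension. Following [6], put $\varphi=F_{\mathcal Y}\circ\widetilde\Psi\circ G_{\mathcal X}$.

All codes lie in the ball of radius $\beta$. On that ball, the maps $\varphi$ arising from all datasets are uniformly bounded and equicontinuous. By Arzelà–Ascoli and universal approximation, a finite list of networks contains a uniform $\tau$-approximation to each. Let $\chi$ be the first one that works. Then

$$\|\Psi_{NN}(a)-\Psi(a)\|_{\mathcal Y}\lesssim\tau+\|a-G_{\mathcal X}F_{\mathcal X}a\|^\theta+\|\Psi(a)-G_{\mathcal Y}F_{\mathcal Y}\Psi(a)\|_{\mathcal Y}.$$

By [6, Thm. 3.4], a measure $\nu$ on a Hilbert space satisfies $\mathbb E R^\nu(V_{d,N})\le R^\nu(V_d)+\sqrt{Qd/N}$, where $Q$ is at most the fourth moment of $\nu$. Square the display, use Jensen's inequality, and apply this estimate to $\mu$ and $\Psi_\sharp\mu$. ∎

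### 3.2. Laminates And Sharpness

Put $\kappa=K/(K-1)$, so that $\kappa/K=\kappa-1$, and fix an integer $t_0>\kappa$. The next construction adapts the staircase of [4, 9]. We give it in full because we need a prescribed source and bounds at every step.

**Lemma 3.6.** *There is $a_*\in\mathcal A_2$ such that $E_0=\{a_*=\alpha\}$ has positive measure, and $\{a_*=\beta\}$ is a disjoint union of sets $B_t$, indexed by integers $t\ge t_0$, with*

$$|B_t|\asymp t^{-2\kappa-1},\qquad\int_{B_t}|\nabla\Psi(a_*)|^2\asymp t^{1-2\kappa}.$$

*Proof.* We construct $a_t\in\mathcal A$ that equals $1$ on a set $U_t$ and takes values in $\{\alpha,\beta\}$ elsewhere. Start with $a_{t_0}=1$ and $U_{t_0}=D$. Write $X_t=\nabla\Psi(a_t)$ and $e_t=\int_{U_t}|X_t|^2$. Since $f\ne0$, we have $e_{t_0}>0$.

The numbers $p=t/(t+\kappa)$ and $q=(t+1-\kappa)/(t+1)$ satisfy

$$1=p\,\frac{t+1}{t}+\frac{1-p}{\beta},\qquad\frac t{t+1}=q+(1-p_0)\alpha\quad\text{with }p_0=q.$$

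By Lemma A.3(ii), split $U_t$ into a fraction $p$ with conductivity $t/(t+1)$ and a remainder $B_t$ with conductivity $\beta$. By Lemma A.3(i), split the first part into a fraction $q$ with conductivity $1$, called $U_{t+1}$, and a remainder with conductivity $\alpha$. This defines $a_{t+1}$.

Choose the first splitting, and then the second, sufficiently fine. We can then arrange that each of the following holds within a factor $\exp(\pm2^{-t})$:

$$\frac{|U_{t+1}|}{|U_t|}\approx pq,\quad\frac{e_{t+1}}{e_t}\approx pq\Big(1+\frac1t\Big)^2,\quad\frac{|B_t|}{|U_t|}\approx1-p,\quad\frac1{e_t}\int_{B_t}|X_{t+1}|^2\approx\frac{1-p}{\beta^2}.$$

The field outside $U_t$ changes arbitrarily little, so we can also require

$$\|X_{t+1}-X_t\|_{L^2(B_r)}\le2^{-t}\|X_{r+1}\|_{L^2(B_r)}\qquad(t_0\le r<t). \tag{3.1}$$

Since $pq=1-2\kappa/t+O(t^{-2})$, we get $|U_t|\asymp t^{-2\kappa}$ and $e_t\asymp t^{2-2\kappa}$. Also $1-p\asymp1/t$. Thus $a_t$ converges in $L^2$ to some $a_*\in\mathcal A_2$, and $X_t\to\nabla\Psi(a_*)$ by the upper bound in Theorem 3.2. By (3.1), the limiting energy on $B_r$ is comparable to that of $X_{r+1}$. ∎

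For $j\ge1$, let $E_j$ be the union of the $B_t$ with $2^{j-1}t_0\le t<2^jt_0$. Then

$$|E_j|\asymp4^{-\kappa j},\qquad\int_{E_j}|\nabla\Psi(a_*)|^2\asymp|E_j|^{1/K}. \tag{3.2}$$

For $g:E_j\to[-1,1]$, let $a_j[g]$ equal $(\alpha+\beta)/2+\beta_0g$ on $E_j$, and $a_*$ elsewhere. Functions on $E_j$ are extended by zero.

**Lemma 3.7.** *For each $j\ge1$ there are functions $g_{j,1},g_{j,2},\ldots:E_j\to\{\pm1\}$, independent and of mean zero under normalized Lebesgue measure, such that*

$$\|\Psi(a_j[\sigma g_{j,2k-1}])-\Psi(a_j[\sigma g_{j,2k}])\|_{\mathcal Y}\ge s_j:=c|E_j|^{\eta/2}$$

*for all $k\ge1$ and $\sigma=\pm1$. Here $c>0$ depends only on $\alpha,\beta,f$.*

*Proof.* Put $X=\nabla\Psi(a_j[0])$ and $\Lambda=\int_{E_j}|X|^2$. By (2.1), $\|\nabla\Psi(a_*)-X\|\lesssim\Lambda^{1/2}$. Hence (3.2) gives $\Lambda\gtrsim|E_j|^{1/K}$.

Lemma A.2, with $p=1/2$, provides two weak-$*$ null sequences $g_n^\pm:E_j\to\{\pm1\}$ such that

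$$\|P(g_n^+X)\|^2\to\Lambda,\qquad\|P(g_n^-X)\|\to0.$$

Write $w[g]=\Psi(a_j[g])-\Psi(a_j[0])$. By (2.1), $w[\sigma g_n^-]\to0$ in $H^1_0$. Since $\int g_n^+|X|^2\to0$, equations (2.1) and (2.2) give, for large $n$,

$$\|\nabla w[\sigma g_n^+]\|\ge c_1\Lambda^{1/2},\qquad\int fw[\sigma g_n^+]\ge c_1\Lambda,$$

with $c_1=c_1(\alpha,\beta)>0$. Thus any sufficiently late terms of the two sequences have the required separation, in both output norms.

These limits are unchanged if $g_n^\pm$ is altered on a set whose measure tends to zero. Given $g_{j,1},\dots,g_{j,k-1}$, the integrals of $g_n^\pm$ over the finitely many atoms they generate tend to zero. Such an alteration therefore makes all these integrals vanish. Take for $g_{j,k}$ a late altered term, from the $+$ sequence if $k$ is odd and from the $-$ sequence if $k$ is even. ∎

At the critical contrast, intermediate values let us use many scales at once.

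**Lemma 3.8.** *Let $K=2$, and put $h_T=\beta_0\sum_{\sqrt T\le t\le T}(t/T)^2\mathbf 1_{B_t}$. For large $T$,*

$$\|h_T\|\asymp T^{-2}\sqrt{\log T},\qquad\|\Psi(a_*-h_T)-\Psi(a_*)\|\gtrsim\|h_T\|\sqrt{\log T}.$$

*Proof.* Here $\kappa=2$, so $\|h_T\|^2\asymp T^{-4}\sum t^{-1}\asymp T^{-4}\log T$. By (2.2),

$$\int f\,\big(\Psi(a_*-h_T)-\Psi(a_*)\big)\ge\int h_T|\nabla\Psi(a_*)|^2\asymp T^{-2}\log T.\qquad∎$$

*Proof of the lower bounds in Theorem 3.2.* Apply Lemma 3.7 with the least $j$ for which $2\beta_0|E_j|^{1/2}\le\delta$. This gives $\omega(\mathcal A;\delta)\ge\omega(\mathcal A_2;\delta)\gtrsim\delta^\eta$. Constant coefficients give $\omega(\mathcal A;\delta)\gtrsim\delta$. Lemma 3.8 gives the logarithm when $\eta=1$. ∎

### 3.3. PCA And Lower Bounds

**Theorem 3.9.**

*(a) For every $d\ge1$ and $\rho\in(0,1]$, there is $\mu$ on $\mathcal A_2$ with $R^\mu(V_d)\le\rho$ and $\mathcal E_d^\mu\gtrsim\rho^\theta$.*

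*(b) If $\eta\le1$ and $0<\gamma<1$, there is a single $\mu$ on $\mathcal A_2$ such that, for all $d\ge2$,*

$$R^\mu(V_d)\asymp d^{-\gamma},\qquad\mathcal E_d^\mu\gtrsim d^{-\gamma\eta}(\log d)^{-2(1-\eta)}.$$

*(c) If $\eta=1$, there are $\mu$ on $\mathcal A$ and numbers $L_j\to\infty$ such that $\mathcal E^\mu_{2j}\ge L_jR^\mu(V_{2j})>0$ for $j\ge2$.*

Part (a) matches the input term of Theorem 3.5 as $N\to\infty$, with constants independent of $d$.

We use symmetry to give the pairs of Subsection 3.2 identical codes under exact PCA. Sampling breaks this symmetry slightly, so we add a small continuous noise that hides the discrepancy. The conclusion then follows from a version of Le Cam's two-point argument.

**Lemma 3.10.** *Suppose $\lambda_d>0$, and that $\mu$ dominates $p$ times an average of finitely many measures $(\nu+\nu')/2$. Assume that each pair of probability measures $\nu,\nu'$ satisfies the following.*

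*(i) There are $y,y'$ with $\|y-y'\|_{\mathcal Y}\ge s$ such that $\Psi$ lies within $s/4$ of $y$ almost surely under $\nu$, and within $s/4$ of $y'$ almost surely under $\nu'$.*

*(ii) Let $\phi=(\phi_1,\dots,\phi_d)$ be any orthonormal leading eigenvectors of $C_\mu$, and let $\phi^{(n)}\to\phi$ in $L^2$ with bounded supremum norms. Then the total variation distance between the laws of $\int a\phi^{(n)}$ under $\nu$ and $\nu'$ tends to zero.*

*Then $\mathcal E^\mu_d\ge ps^2/32$.*

*Proof.* Almost surely $C_N\to C_\mu$ in Hilbert–Schmidt norm. For $i\le d$ and large $N$, the empirical eigenvectors satisfy $\phi_{i,N}=\lambda_{i,N}^{-1}C_N\phi_{i,N}$, so $\|\phi_{i,N}\|_\infty\le\beta^2/\lambda_{i,N}$. Since $C_\mu$ is compact, every subsequence has a further subsequence of the kind in (ii).

Any decoded value is at distance at least $s/2$ from $y$ or from $y'$. So the mean squared errors under $\nu$ and $\nu'$ sum to at least $(s/4)^2$ times the mass common to the two laws of the code. That mass tends to one. ∎

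**The two-phase measures.** Take weights $p_j\ge0$ with $\sum_{j\ge1}p_j\le1$, and even integers $n_j\ge2$. Draw a level $J$, equal to $j\ge1$ with probability $p_j$ and to $0$ otherwise. If $J=0$, put $b=a_*$. If $J=j\ge1$, put $b=a_j[\sigma g_{j,k}]$, with $\sigma=\pm1$ and $k\le n_j$ independent and uniform.

Set $n_0=0$. Each atom generated by $g_{j,1},\dots,g_{j,n_j}$, with normalized measure, is measure-isomorphic to the circle $\mathbb T=\mathbb R/\mathbb Z$. So is $E_0$. For $j\geq0$, we thus identify $E_j$ with the group $\{\pm1\}^{n_j}\times\mathbb T$, in such a way that $g_{j,k}$ is the $k$th coordinate.

Fix $\varepsilon_j\in(0,1/2)$ for $j\ge0$. For every $j\ge0$ and $i\ge1$, draw an arc in $E_j$. It starts at a uniform point and runs along that point's circle for length $\varepsilon_J\varepsilon_j2^{-i}\xi_{j,i}$, where $\xi_{j,i}$ is uniform on $[0,1]$. All these draws are independent. Let $\tilde b$ be $b$ with the phases exchanged at points covered by an odd number of arcs. Let $\mu$ be the law of $\tilde b$.

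The arcs in $E_j$ have total measure at most $\varepsilon_J\varepsilon_j|E_j|$. Hence $\tilde b\in\mathcal A_2$ is well defined, and

$$\|\tilde b-b\|^2\le4\beta_0^2\varepsilon_J,\qquad\|\tilde b-b\|^2_{L^2(E_j)}\le4\beta_0^2\varepsilon_j. \tag{3.3}$$

Put $v_j=\beta_0^2p_j|E_j|/n_j$. Whenever $p_j>0$, we take $\varepsilon_j$ so small that

$$\omega(\mathcal A;2\beta_0\sqrt{\varepsilon_j})\le s_j/4,\qquad4\beta_0^2\varepsilon_j\le v_j/9. \tag{3.4}$$

**Lemma 3.11.** *If $p_i>0$, then $\lambda_{n_i}\ge4v_i/9$. If also $d\le n_i$ and $v_i>4v_j>0$, then $\mathcal E^\mu_d\gtrsim p_j|E_j|^\eta$.*

*Proof.* Let $H_j$ be the space of mean-zero functions supported in $E_j$. For a unit vector $\phi\in H_j$, we have $\langle b,\phi\rangle=0$ unless $J=j$. Thus $\mathbb E\langle b,\phi\rangle^2\le v_j$, with equality on the span of $g_{j,1},\dots,g_{j,n_j}$. By (3.3) and (3.4), $\langle C_\mu\phi,\phi\rangle$ is at most $16v_j/9$ on the unit sphere of $H_j$, and at least $4v_j/9$ on the unit sphere of that span. This proves the first claim.

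Translations of the group $E_j$, extended by the identity outside $E_j$, preserve $\mu$. Hence $C_\mu$ commutes with their average, which is the projection onto $H_j^\perp$. Under the stated conditions, $\lambda_d>16v_j/9$. It follows that $V_d\perp H_j$, so every element of $V_d$ is constant on $E_j$.

Let $\nu,\nu'$ be the laws of $\tilde b$ given $b=a_j[\sigma g_{j,2k-1}]$ and $b=a_j[\sigma g_{j,2k}]$ respectively. Condition (i) of Lemma 3.10 holds with $s=s_j$, by (3.3) and (3.4).

Exchanging coordinates $2k-1$ and $2k$ of $E_j$ maps $\nu$ to $\nu'$ and fixes $V_d$ pointwise. So $\int a\phi$ has the same law under both measures, and Lemma A.4 gives condition (ii). Apply Lemma 3.10 with $p=p_j$, averaging over $\sigma$ and $k\le n_j/2$. ∎

*Proof of Theorem 3.9(a).* Use only two nonzero weights, $p_i=p_{i+1}$.

If $\eta\le1$, take both equal to $1/2$, and take the least $i$ with $4\beta_0^2(|E_i|+|E_{i+1}|)\le\rho/4$. If $\eta>1$, take $i=1$ and both weights equal to a sufficiently small fixed multiple of $\rho$. In either case

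$$\mathbb E\|b-a_*\|^2\le\rho/4,\qquad p_{i+1}|E_{i+1}|^\eta\gtrsim\rho^\theta.$$

Take $n_i=2d$, and $n_{i+1}$ so large that $v_i>4v_{i+1}$. For small enough $\varepsilon_j$ we have $R^\mu(V_d)\le\mathbb E\|\tilde b-a_*\|^2\le\rho$. Lemma 3.11 gives the lower bound. ∎

*Proof of Theorem 3.9(b).* Take

$$p_j=\frac1{2j^2},\qquad r_j=p_j4^{-\kappa j},\qquad n_j=2\lceil r_j^{-1/\gamma}\rceil.$$

Then $4^{-\kappa-1}\le r_{j+1}/r_j\le4^{-\kappa}$ and $v_j\asymp r_j^{1+1/\gamma}$. In addition to (3.4), require $\sum_{j\ge0}\varepsilon_j^{1-\gamma}2^{\gamma(j+n_j)}\le1$.

Let $i$ be least with $n_i\ge2d$, so that $n_i\asymp d$ and $r_i\asymp d^{-\gamma}$. By Lemma 3.11,

$$R^\mu(V_d)\ge d\lambda_{2d}\gtrsim dv_i\asymp d^{-\gamma}.$$

For a sufficiently large fixed $L$, the index $j=i+L$ satisfies $v_i>4v_j$. Also $r_j\asymp d^{-\gamma}$ and $j\lesssim\log d$. Lemma 3.11 gives $\mathcal E^\mu_d\gtrsim p_j^{1-\eta}r_j^\eta$, which is the asserted bound.

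It remains to bound $R^\mu(V_d)$ from above. The span of $a_*$, the $\mathbf 1_{E_l}$ and the $g_{l,k}$, for $1\le l\le j$ and $k\le n_l$, has dimension $\lesssim n_j$. It approximates $b$ with mean squared error $\lesssim\sum_{l>j}r_l\lesssim n_j^{-\gamma}$. Thus $b$ can be approximated in dimension $d$ with mean squared error $\lesssim d^{-\gamma}$.

To approximate $\tilde b-b$, divide each circle of $E_j$ into $M_j=\lfloor d\,2^{-j-1-n_j}\rfloor$ equal intervals. There are at most $d$ intervals in total. Delete an arc of length $\ell$ if $\ell M_j\le1$, and otherwise round its endpoints to the grid. This changes the arc on a set of measure

$$\lesssim\min\{\ell,\,2^{j+n_j}/d\}\le\ell^{1-\gamma}2^{\gamma(j+n_j)}d^{-\gamma}.$$

The sum over all arcs is $\lesssim d^{-\gamma}$. Since $b$ is constant on each circle, the modified version of $\tilde b-b$ lies in the span of the indicators of the intervals. Hence $R^\mu(V_{2d})\lesssim d^{-\gamma}$. ∎

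*Proof of Theorem 3.9(c).* Fix a set $S\subset B_{t_0}$ of positive measure on which $\nabla\Psi(a_*)$ is bounded. We choose parameters $T_1,\varepsilon_1,T_2,\varepsilon_2,\dots$ in that order, each $T_j$ large and each $\varepsilon_j\in(0,1)$ small.

Let $k_j=h_{T_j}$ be as in Lemma 3.8, and let $k_j'$ be a function with the same distribution, supported in $S$. If $T_j$ grows rapidly, all these functions can be given disjoint supports that do not exhaust $S$, and $\|k_{j+1}\|\le\|k_j\|/2$. By (2.1), $\|\Psi(a_*-k_j')-\Psi(a_*)\|\lesssim\|k_j\|$. Lemma 3.8 therefore gives

$$s_j':=\|\Psi(a_*-k_j)-\Psi(a_*-k_j')\|\gtrsim\|k_j\|\sqrt{\log T_j}.$$

Put $k_0=-\mathbf 1_{E_0}$ and $k_0'=\mathbf 1_{D\setminus E_0}$. The space $W_j=\operatorname{span}\{k_i,k_i':0\le i<j\}$ has dimension $2j$ and contains $a_*$.

Define $\mu$ by choosing a level $j\ge1$ with probability $2^{-j}$, choosing $k$ uniformly from $\{k_j,k_j'\}$, and setting

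$$a=a_*-k-\varepsilon_j\sum_{i<j}(\xi_ik_i+\xi_i'k_i').$$

Here the $\xi_i,\xi_i'$ are independent and uniform on $[0,1]$. Take $\varepsilon_j$ so small that $a\in\mathcal A$ and the sum changes $\Psi(a)$ by at most $s_j'/4$. Samples of level below $j$ lie in $W_j$, so

$$R^\mu(V_{2j})\le R^\mu(W_j)\le r_j:=3\cdot2^{1-j}\|k_j\|^2.$$

For $j\ge2$, the samples of level $j-1$ span $W_j$. Thus $C_\mu\ge c_j\Pi_{W_j}$ for some $c_j>0$ that is determined before $T_j$ is chosen. Take $T_j$ so large that $r_j<c_j$. Then $\lambda_{2j}>r_j$, whereas $\langle C_\mu\phi,\phi\rangle\le r_j$ for unit vectors $\phi\perp W_j$. Consequently $\Pi_{V_{2j}}$ maps $W_j$ bijectively onto $V_{2j}$.

The orthogonal reflection along $k_j-k_j'$ exchanges $k_j$ and $k_j'$, and fixes every other $k_i$ and $k_i'$. It preserves $\mu$, so $k_j-k_j'$ is an eigenvector of $C_\mu$. This vector is orthogonal to $W_j$, so its eigenvalue is at most $r_j$. Hence it is orthogonal to $V_{2j}$.

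At level $j$, the exact codes for the two choices of $k$ are therefore the same invertible affine function of $(\xi,\xi')\in[0,1]^{2j}$. The uniform law on a nondegenerate parallelepiped depends continuously in total variation on the affine map defining it. So Lemma 3.10 applies and gives

$$\mathcal E^\mu_{2j}\gtrsim2^{-j}\|k_j\|^2\log T_j\gtrsim R^\mu(V_{2j})\log T_j.$$

Finally, $R^\mu(V_{2j})>0$ because $C_\mu$ has infinite rank. ∎

*Proof of Theorem 3.1.* The positive assertions are Theorem 3.5 with $\theta=1$.

Conversely, suppose (2.3) holds for $\mu$, and fix $d_{\mathcal X}=d$. Given the data, the mean squared error of any PCA-Net is at least $\mathcal E^\mu(V_{d,N})$. Let $N\to\infty$ using Fatou's lemma, and then let $\tau\to0$ and $d_{\mathcal Y}\to\infty$. This shows that every deterministic almost sure lower bound on $\mathcal E^\mu_d$ is at most $c_\mu R^\mu(V_d)$. That is impossible for the measure in Theorem 3.9(b) when $\eta<1$, and for the measure in Theorem 3.9(c) when $\eta=1$. ∎

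## 4. Conclusion

For planar Darcy flow, the contrast decides whether the input projection error controls the PCA-Net error linearly for all input measures. In $L^2$, the benchmark of [6] has the largest contrast at which this is true for two-phase media.

The lower bounds are worst-case statements in the large-data limit. They do not assert that $\mu_{\rm P}$ itself attains them, and we have not estimated network size. Theorem 3.9(b) is restricted to $\gamma<1$, and it leaves a logarithmic gap when $\eta<1$. The upper bounds use planar quasiconformal theory, so we do not determine the threshold in three dimensions.

## Appendix A. Supporting Lemmas

The first lemma is a quantitative form of the argument in [11]. It uses Astala's theorem [3]: a $K$-quasiconformal map $\psi$ of the unit disc onto itself with $\psi(0)=0$ satisfies $|\psi(E)|\le C(K)|E|^{1/K}$ for all measurable $E$. We write $\zeta^\perp=(-\zeta_2,\zeta_1)$.

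**Lemma A.1.** *Let $Q$ be a square and $Q^*$ its concentric triple. Suppose that $1/K\le a\le K$, and that $w\in H^1(Q^*)$ solves $\nabla\cdot(a\nabla w)=0$. For measurable $E\subset Q$,*

$$\int_E|\nabla w|^2\lesssim\Big(\frac{|E|}{|Q|}\Big)^{1/K}\int_{Q^*}|\nabla w|^2.$$

*Proof.* Assume $w$ is nonconstant, and rescale so that $Q^*=(-1,1)^2$. Then $Q^*$ contains the unit disc $\mathbb D$, and $Q\subset\frac12\mathbb D$. Choose $\tilde w$ with $\nabla\tilde w=a(\nabla w)^\perp$. The map $h=w+i\tilde w$ has singular values $|\nabla w|$ and $a|\nabla w|$, and Jacobian $a|\nabla w|^2$. It is therefore $K$-quasiregular.

Stoilow factorization [5] gives $h=H\circ\psi$ on $\mathbb D$, with $H$ holomorphic and $\psi$ as in Astala's theorem. Mori's inequality $|\psi^{-1}(z)-\psi^{-1}(z')|\le16|z-z'|^{1/K}$ keeps $\psi(Q)$ at distance at least $32^{-K}$ from $\partial\mathbb D$. Changing variables and using the mean value inequality for $|H'|^2$,

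$$\int_Ea|\nabla w|^2=\int_{\psi(E)}|H'|^2\lesssim|\psi(E)|\int_{\mathbb D}|H'|^2\lesssim|E|^{1/K}\int_{\mathbb D}a|\nabla w|^2.\qquad∎$$

The next two lemmas are the classical series and parallel laminations, applied to a varying field.

**Lemma A.2.** *Let $X\in L^2(D;\mathbb R^2)$, let $U\subset D$ be measurable, and let $0<p<1$. There are sets $U_n^\pm\subset U$ such that $h_n^\pm=\mathbf 1_{U_n^\pm}-p\mathbf 1_U$ tends weak-$*$ to zero in $L^\infty$, and*

$$\|(I-P)(h_n^+X)\|\to0,\qquad\|P(h_n^-X)\|\to0.$$

*Proof.* First suppose $X=\zeta\ne0$ is constant on $U$. Let $h$ be $1$-periodic, equal to $1-p$ on $[0,p)$ and to $-p$ on $[p,1)$. Let $H$ be a bounded primitive of $h$. Put

$$h_n^+(s)=\mathbf 1_U(s)h(n\zeta\cdot s),\qquad h_n^-(s)=\mathbf 1_U(s)h(n\zeta^\perp\cdot s).$$

Both sequences are weak-$*$ null. For $\psi\in C_c^\infty(D)$,

$$\nabla\big(n^{-1}\psi H(n\zeta\cdot s)\big)=\psi h(n\zeta\cdot s)\zeta+O(1/n),$$

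$$-\big(\nabla(n^{-1}\psi H(n\zeta^\perp\cdot s))\big)^\perp=\psi h(n\zeta^\perp\cdot s)\zeta+O(1/n).$$

The left sides lie in the range and the kernel of $P$ respectively. Approximating $\mathbf 1_U$ by $\psi$ in $L^2$ proves the claim in this case.

For simple $X$, use this construction on each level set, with any direction where $X=0$. The general case follows by $L^2$ approximation and a diagonal argument, since $|h_n^\pm|\le1$ and the weak-$*$ topology is metrizable on bounded sets. ∎

**Lemma A.3.** *Let $a\in\mathcal A$ equal $c_0$ on $U$, and put $X=\nabla\Psi(a)$. Let $c_1,c_2\in[\alpha,\beta]$ and $0<p<1$. For $U_n\subset U$, let $a_n$ equal $c_1$ on $U_n$, $c_2$ on $U\setminus U_n$, and $a$ elsewhere. In each case below, one can choose $U_n$ with $\mathbf 1_{U_n}\to p\mathbf 1_U$ weak-$*$ so that the stated limit holds.*

*(i) If $c_0=pc_1+(1-p)c_2$, then $\|\nabla\Psi(a_n)-X\|\to0$.*

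*(ii) If $1/c_0=p/c_1+(1-p)/c_2$, then $\|\nabla\Psi(a_n)-(a/a_n)X\|\to0$.*

*Proof.* For (i), take $U_n=U_n^-$. Then $a_n-a=(c_1-c_2)h_n^-$, and (2.1) applies.

For (ii), take $U_n=U_n^+$ and put

$$Y_n=(a/a_n)X=X+c_0(c_1^{-1}-c_2^{-1})h_n^+X.$$

Then $(I-P)Y_n\to0$, and $P(a_nY_n)=P(aX)=P(a_n\nabla\Psi(a_n))$. The gradient $Z_n=\nabla\Psi(a_n)-PY_n$ thus satisfies $P(a_nZ_n)=P(a_n(I-P)Y_n)$. Testing against $Z_n$ gives $\alpha\|Z_n\|\le\beta\|(I-P)Y_n\|\to0$. ∎

The last lemma uses the following theorem of [2]. Suppose $\Phi_n\to\Phi$ in $W^{1,q}(\mathbb R^d;\mathbb R^d)$ with $q\ge d$, and let $E\subset\{\det D\Phi\ne0\}$ have finite measure. Then the images of Lebesgue measure on $E$ under $\Phi_n$ converge in total variation to its image under $\Phi$. By Sobolev extension, the same holds for maps on a cube.

**Lemma A.4.** *In the construction of Subsection 3.3, condition on $J$ and $b$. Suppose that $\phi^{(n)}\to\phi$ in $L^2(D;\mathbb R^d)$ with bounded supremum norms, and that the components of $\phi$ are linearly independent. Then the law of $\int\tilde b\,\phi^{(n)}$ converges in total variation to that of $\int\tilde b\,\phi$.*

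*Proof.* The terminal points $z_{j,i}$ of the arcs are independent, and $z_{j,i}$ is uniform on $E_j$. For each $j$, the vectors $\phi(z_{j,i})$ almost surely span the smallest subspace containing $\phi(s)$ for almost every $s\in E_j$. By linear independence, these subspaces together span $\mathbb R^d$.

Up to a null set, the probability space is therefore a countable disjoint union of events $\Omega_I$. Here $I$ ranges over sets of $d$ arc indices, and $\det(\phi(z_\iota))_{\iota\in I}\ne0$ on $\Omega_I$.

Fix $I$, and freeze all variables except $\xi=(\xi_\iota)_{\iota\in I}\in[0,1]^d$. The maps $\Phi_n(\xi)=\int\tilde b\,\phi^{(n)}$ and $\Phi(\xi)=\int\tilde b\,\phi$ are Lipschitz, and $\Phi_n\to\Phi$ uniformly. Lengthening an arc exchanges the phases at its terminal point. Hence, almost everywhere,

$$\partial_\iota\Phi_n=\pm c_\iota\phi^{(n)}(z_\iota),\qquad\partial_\iota\Phi=\pm c_\iota\phi(z_\iota),$$

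with constants $c_\iota>0$ and the same sign in both formulas.

Each circle represents a subset of $D$ of positive measure, and $\phi^{(n)}\to\phi$ in every $L^q$ with $q<\infty$. Thus $\Phi_n\to\Phi$ in $W^{1,d+1}$. Moreover, $\det D\Phi\ne0$ almost everywhere on the section of $\Omega_I$. The theorem of [2] gives convergence in total variation on that section. Integrating over the frozen variables and summing over $I$, by dominated convergence, completes the proof. ∎
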